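\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Indefinite stochastic linear-quadratic control with controlled regime jumps: polynomial universality, chaos and undecidable uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract: } This paper asks how explicit the stochastic linear-quadratic (SLQ) theory of regime-switching jump-diffusion systems can be made. The state is scalar, the coefficients do not depend on time, and the terminal weight may be indefinite. We determine all the optimal feedback gains given by the coupled differential Riccati equations (CDREs): they are exactly the components of solutions of polynomial ordinary differential equations. Every such solution is realized with one control and the running cost $X^2+u^2$, and its blow-up time is the horizon at which uniform convexity is lost. We then show that the CDREs have a compact invariant set of positive entropy for an open set of four-regime systems, and for no system with fewer regimes. Finally, we construct one system with rational coefficients for which no algorithm decides, from the rational terminal weight, whether the cost on $[0,1]$ is uniformly convex, even if it is known to be convex. When uniform convexity holds, its constant has no computable positive lower bound. For nonnegative weights, an explicit test is available.

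\section{Introduction}\label{sec:intro}

Fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W(\cdot)$ and an independent irreducible Markov chain $\alpha(\cdot)$ with state space $\mathcal S=\{1,\dots,L\}$ and generator $[\pi_{ij}]$. Let $\mathbb F$ be the augmented filtration that they generate, and let $\widetilde N_j(\cdot)$ be the compensated counting process of the jumps of $\alpha(\cdot)$ into $j$. We write $\mathcal U[t,T]$ for the space of $\R^m$-valued, $\mathbb F$-predictable, square integrable processes on $[t,T]$.

We consider the scalar state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=\big[A_{\alpha(s)}X(s)+B_{\alpha(s)}u(s)\big]ds+\big[C_{\alpha(s)}X(s)+D_{\alpha(s)}u(s)\big]dW(s)\\
&\quad+\sum_{j=1}^L\big[E_{\alpha(s-)j}X(s-)+F_{\alpha(s-)j}u(s)\big]d\widetilde N_j(s),\qquad s\in[t,T],\\
X(t)&=x,\quad \alpha(t)=i,
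\end{aligned}\right.
\end{equation}
and the cost functional
\begin{equation}\label{cost}
\begin{gathered}
J(t,x,i;u(\cdot))=\E\Big[\int_t^T\ell_{\alpha(s)}(X(s),u(s))\,ds+G_{\alpha(T)}X(T)^2\Big],\\
\ell_i(x,u)=Q_ix^2+2xS_i^\top u+u^\top R_iu.
\end{gathered}
\end{equation}
The following assumption is in force throughout.

\smallskip
\textbf{(A).} The rates $\pi_{ij}$, the numbers $A_i,C_i,E_{ij},Q_i$, the vectors $B_i^\top,D_i^\top,F_{ij}^\top,S_i\in\R^m$ and the symmetric matrices $R_i$ are deterministic and independent of time.
\smallskip

We call these quantities the \emph{data}, and treat the \emph{terminal weight} $G=(G_1,\dots,G_L)\in\R^L$ separately.

\smallskip
\noindent\textbf{Problem (M-SLQ):} Given $(t,x,i)$, minimize \eqref{cost} over $\mathcal U[t,T]$. The infimum is denoted by $V(t,x,i)$.
\smallskip

The cost is \emph{convex} if $J(t,0,i;u(\cdot))\geq0$ for all $t,i,u(\cdot)$. It is \emph{uniformly convex} on $[0,T]$ if there is $\mu>0$ with
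\begin{equation}\label{UC}
J(0,0,i;u(\cdot))\geq\mu\,\E\int_0^T|u(s)|^2ds,\qquad \forall u(\cdot)\in\mathcal U[0,T],\quad\forall i\in\mathcal S.
\end{equation}

The solvability of the Riccati equation has been a central question of indefinite SLQ control since Chen et al.~\cite{CLZ}. Ait Rami et al.~\cite{ACMZ} and Du \cite{Du} related it to matrix inequalities and to subsolutions. Sun et al.~\cite{SLY} proved that a strongly regular solution exists exactly when the cost is uniformly convex, and Zhang et al.~\cite{ZLX} carried this over to regime-switching diffusions. Recently, Wu et al.~\cite{WLXZ} established the same equivalence when the control also acts on the jumps of the state at the switching times, as in \eqref{state}, and expressed the optimal control as a feedback. Related results concern random coefficients and Poisson jumps \cite{DWXZ1}, the infinite horizon \cite{DWXZ2}, and portfolio selection with price shocks \cite{ShiXu}.

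Wu et al.\ point to two difficulties: their CDREs are strongly coupled, and \eqref{UC} is hard to verify. One may hope to remove both, at least for a scalar state and constant coefficients. The deterministic Riccati equation reduces to a linear system, and its phase portrait is known (Shayman \cite{Shayman}). In the regime-switching market of Zhou and Yin \cite{ZY}, the CDREs are themselves linear. We show that no comparable description exists for Problem (M-SLQ). Our contributions are as follows.
\begin{enumerate}
\item We identify the optimal gains of Problem (M-SLQ) with the components of solutions of polynomial differential equations (Theorem \ref{thm:main} and Corollary \ref{cor:char}). The realization is exact, involves no change of time and preserves the blow-up time. Its only departure from the standard condition is the sign of $G$. With scalar state and control, it is impossible without controlled jumps (Proposition \ref{prop:F0}).
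\item We prove that four is the least number of regimes for which the scalar CDREs can have a compact invariant set of positive topological entropy (Theorem \ref{thm:chaos}).
\item We prove that \eqref{UC} is undecidable for fixed rational data and $T=1$, with the rational vector $G$ as input. Among the uniformly convex instances, neither $1/\mu$ nor the optimal gain has a computable bound (Theorem \ref{thm:undec}). If all weights are nonnegative, \eqref{UC} reduces to $L$ explicit matrix inequalities (Proposition \ref{prop:nonneg}).
\end{enumerate}
The terminal weights in these examples are specially chosen, and nothing is claimed about a generic $G$. In the first and third results, the number of regimes is finite but has not been optimized.

Several of the ideas come from other fields. Placing arbitrary dynamics on an invariant hyperplane of a monotone system goes back to Smale \cite{Smale}. Quadratic flows on spheres serve as an intermediate model in the work of Tao \cite{Tao} and Torres de Lizaur \cite{TdL} on the Euler equations. The additional difficulty here is that each Riccati equation with one control contains a single nonlinear term, of a fixed sign, and that unbounded solutions must be represented as well. Gra\c{c}a et al.~\cite{GBC} proved that boundedness of the maximal interval of a polynomial equation is undecidable. We need a version with rational data and a fixed deadline, and we derive it by the method of Richardson \cite{Rich}.

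The paper proceeds as follows. Section \ref{sec:flow} introduces the CDREs and the optimal gain. Section \ref{sec:poly} brings polynomial systems to a Riccati form, and Section \ref{sec:real} realizes this form by a control problem. Section \ref{sec:chaos} treats small numbers of regimes. Section \ref{sec:undec} applies the realization to condition \eqref{UC}.

\section{The CDREs and the optimal gain}\label{sec:flow}

We first fix some notation. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, the unit vectors are $e_a$, and $\one=(1,\dots,1)^\top$. For $P\in\R^L$, set
\begin{equation}\label{MLN}
\left\{\begin{aligned}
\cM_i(P)&=(2A_i+C_i^2)P_i+Q_i+\sum_{j\neq i}\pi_{ij}\big[(1+E_{ij})^2P_j-(1+2E_{ij})P_i\big],\\
\cL_i(P)&=P_i(B_i+C_iD_i)+S_i^\top+\sum_{j\neq i}\pi_{ij}\big[(1+E_{ij})P_j-P_i\big]F_{ij},\\
\cN_i(P)&=R_i+P_iD_i^\top D_i+\sum_{j\neq i}\pi_{ij}P_jF_{ij}^\top F_{ij}.
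\end{aligned}\right.
\end{equation}
In the remaining time $\tau=T-s$, the CDREs of \cite{WLXZ} form the autonomous system
\begin{equation}\label{CDRE}
\dot P_i=\cM_i(P)-\cL_i(P)\cN_i(P)^{-1}\cL_i(P)^\top,\qquad P(0)=G,
\end{equation}
on the open convex set $\cO=\{P\in\R^L:\cN_i(P)>0\text{ for all }i\}$. Let $[0,T^*)$ be the maximal forward interval of existence in $\cO$, with $T^*=0$ if $G\notin\cO$. We call $T^*$ the \emph{critical horizon}, and
\[
\Theta_i(\tau)=-\cN_i(P(\tau))^{-1}\cL_i(P(\tau))^\top,\qquad 0\le\tau<T^*,
\]
the \emph{optimal gain} in regime $i$. A strongly regular solution on $[0,T]$ exists exactly when $T<T^*$. The results of Wu et al.\ that we use take the following form.

\begin{theorem}[{\cite[Theorem 5.1, Remark 5.1, Corollaries 4.1 and 5.1]{WLXZ}}]\label{thm:WLXZ}
Condition \eqref{UC} holds for some $\mu>0$ if and only if $T<T^*$. In this case, $V(t,x,i)=P_i(T-t)x^2$, the unique optimal control is
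\[
u^*(s)=\Theta_{\alpha(s-)}(T-s)X^*(s-),
\]
and $\cN_i(P(\tau))\geq\mu I$ on $[0,T]$ for every $i$, with the constant $\mu$ of \eqref{UC}.
\end{theorem}

We also need It\^o's formula for $\varphi_{\alpha(s)}(s)X(s)^2$. If $\varphi:[t,T]\to\R^L$ is Lipschitz and $\varphi(T)=G$, it gives
\begin{equation}\label{Ito}
J(t,x,i;u(\cdot))=\varphi_i(t)x^2+\E\int_t^T\Big\{\big[\dot\varphi_\alpha+\cM_\alpha(\varphi)\big]X^2+2X\cL_\alpha(\varphi)u+u^\top\cN_\alpha(\varphi)u\Big\}ds.
\end{equation}

A \emph{polynomial system} is an initial value problem
\begin{equation}\label{ODE}
\dot z=f(z),\qquad z(0)=z^0\in\R^d,
\end{equation}
in which $f$ is a polynomial vector field. Its maximal forward interval is denoted by $[0,\tau_f)$, and $\tau_f=\tau_f(z^0)\in(0,\infty]$ is its \emph{lifetime}. The next observation restricts the possible gains. We shall see that it is the only restriction.

\begin{proposition}\label{prop:converse}
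If $G\in\cO$, the entries of $\Theta_1(\cdot),\dots,\Theta_L(\cdot)$ are components of the solution of a polynomial system with lifetime $T^*$.
\end{proposition}
\begin{proof}
Let $\cN_i'$ be the linear part of the affine map $\cN_i$, and consider
\[
\dot P_i=\cM_i(P)-\cL_i(P)H_i\cL_i(P)^\top,\qquad \dot H_i=-H_i\cN_i'(\dot P)H_i,
\]
with $P(0)=G$ and $H_i(0)=\cN_i(G)^{-1}$. After substituting for $\dot P$, this is a polynomial system. It is solved on $[0,T^*)$ by the solution of \eqref{CDRE} and $H_i=\cN_i(P)^{-1}$. On its whole maximal interval, $Z_i=H_i\cN_i(P)-I$ satisfies $\dot Z_i=-H_i\cN_i'(\dot P)Z_i$ and $Z_i(0)=0$. Hence $\cN_i(P)$ stays invertible, and therefore positive definite, so the lifetime is $T^*$. Finally, $\Theta_i=-H_i\cL_i(P)^\top$ is a polynomial in $(P,H)$ and can be adjoined as a further unknown.
\end{proof}

\section{Representation of polynomial systems}\label{sec:poly}

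In this section, we fix a polynomial vector field $f$ on $\R^d$ and rewrite \eqref{ODE} in two steps. The first step maps $\R^d$ into a sphere through the origin, and sends infinity to the origin. Put
\[
\delta=\max\{2,\deg f\},\qquad K=(d+1)^{\delta+1},\qquad \Lambda(z)=1+|z|^2,
\]
\[
w(z)=(1,z_1,\dots,z_d)^{\otimes(\delta+1)}\in\R^K,\qquad y(z)=\Lambda(z)^{-\delta}w(z).
\]
The entries of $w$ are the monomials of degree at most $\delta+1$, with repetitions. Since $|w|^2=\Lambda^{\delta+1}$, we have
\begin{equation}\label{norm}
|y(z)|^2=\Lambda(z)^{1-\delta}\in(0,1].
\end{equation}

\begin{lemma}\label{lem:sphere}
There are $h_0,\dots,h_d\in\mathbb Z^K$ and a map $q:\R^K\to\R^K$ whose entries are quadratic forms such that, for all $z\in\R^d$ and $y=y(z)$,
\begin{equation}\label{sphere}
\langle h_0,y\rangle=|y|^2,\qquad \langle h_k,y\rangle=z_k|y|^2\quad(1\le k\le d),\qquad \frac{\partial y}{\partial z}f(z)=\frac{q(y)}{|y|^2}.
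\end{equation}
\end{lemma}
\begin{proof}
The polynomials $\Lambda$ and $z_k\Lambda$ have degree at most $3\le\delta+1$. Thus they are integer combinations of the entries of $w$. Division by $\Lambda^\delta$ gives the first two identities. Next,
\[
\langle\nabla y_a,f\rangle=\frac{\Lambda\langle\nabla w_a,f\rangle-\delta w_a\langle\nabla\Lambda,f\rangle}{\Lambda^{\delta+1}},\qquad 1\le a\le K.
\]
The numerator has degree at most $2\delta+2$, so it is a linear combination of products $w_{a'}w_{a''}$. By \eqref{norm}, $w_{a'}w_{a''}/\Lambda^{\delta+1}=y_{a'}y_{a''}/|y|^2$. This proves the third identity.
\end{proof}

The second step distributes $q$ over a larger number of equations, each containing one square with a negative sign. We choose the squares so that their sum is a multiple of $|y|^2$. The nonlinear terms then add up to a constant, and the solution stays in a hyperplane. On this hyperplane, any affine function can be written with positive coefficients, which will later serve as transition rates.

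\begin{lemma}\label{lem:square}
There exist an integer $N>d$, numbers $\rho,\kappa>0$, vectors $\beta,b_1,\dots,b_N\in\R^N$ satisfying
\begin{equation}\label{positive}
\beta_l>0,\qquad \rho\beta_l>b_{kl}^2,\qquad 1\le k,l\le N,
\end{equation}
and a bounded rational map $g:\R^d\to\R^N$, with the following property. For each $z^0\in\R^d$, there is a Lipschitz function $p:[0,\infty)\to\R^N$ such that $p(0)=g(z^0)$, $1+\rho\langle\one,p\rangle\equiv\frac12$, and:
\begin{description}
\item[(i)] On $[0,\tau_f)$, we have $1+\langle\beta,p\rangle=\kappa\Lambda(z)^{1-\delta}$, where $z(\cdot)$ solves \eqref{ODE}, and
\begin{equation}\label{canonical}
\dot p_k=1+\rho\langle\one,p\rangle-\frac{\langle b_k,p\rangle^2}{1+\langle\beta,p\rangle}\quad(k\le N),\qquad
z_k=-\frac{\langle b_k,p\rangle}{1+\langle\beta,p\rangle}\quad(k\le d).
\end{equation}
\item[(ii)] If $\tau_f<\infty$, then $p$ is constant on $[\tau_f,\infty)$, and there $1+\langle\beta,p\rangle=\langle b_k,p\rangle=0$ for all $k$.
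\end{description}
If $f$ has rational coefficients, then $\rho,\kappa,\beta,b_k$ and the coefficients of $g$ can be taken rational.
\end{lemma}
\begin{proof}
\textbf{Choice of the squares.} We form a list $v_1,\dots,v_N\in\mathbb Z^K$. It begins with $-h_1,\dots,-h_d$ and all the vectors $e_a\pm e_{a'}$. For each vector $v=(v^1,\dots,v^K)$ of this initial part, we append the vectors $v^ae_{a'}-v^{a'}e_a$ with $a<a'$. We end the list with $K+2$ zero vectors. Lagrange's identity
\[
\langle v,y\rangle^2+\sum_{a<a'}(v^ay_{a'}-v^{a'}y_a)^2=|v|^2|y|^2
\]
shows that $\sum_k\langle v_k,y\rangle^2$ is a positive integer multiple of $|y|^2$. Define $\kappa>0$ by
\begin{equation}\label{frame}
\kappa\sum_{k=1}^N\langle v_k,y\rangle^2=\frac N2|y|^2,\qquad y\in\R^K.
\end{equation}
The squares $(y_a\pm y_{a'})^2$ span the quadratic forms. Hence there is a $K\times N$ matrix $Y$, with columns $Y_k$, such that
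\begin{equation}\label{Y}
q(y)=-\sum_{k=1}^N\langle v_k,y\rangle^2\,Y_k.
\end{equation}
The last $K+2$ columns do not affect \eqref{Y}. We take the first $K$ of them to be $e_1,\dots,e_K$, put $Y_N=0$, and choose $Y_{N-1}$ so that $Y\one=0$. Now set
\[
b_k=Y^\top v_k,\qquad \beta=Y^\top h_0+2\rho\one,
\]
where the integer $\rho$ is so large that \eqref{positive} holds.

\textbf{Choice of the initial value.} For $1\le a\le K$, put $g_{N-K-2+a}(z)=\kappa(2+y_a(z))$. Put $g_k=2\kappa$ for the other indices $k<N$, and
\[
g_N=-\frac1{2\rho}-\sum_{k<N}g_k.
\]
By \eqref{norm}, $g$ is bounded. Since $Y\one=0$ and $Y_N=0$, we have $Yg(z)=\kappa y(z)$. Also, $\langle\one,g(z)\rangle=-1/(2\rho)$.

\textbf{Construction of the solution.} Write $y(\tau)=y(z(\tau))$ and define
\[
p_k(\tau)=g_k(z^0)+\int_0^\tau\Big[\frac12-\kappa\frac{\langle v_k,y(r)\rangle^2}{|y(r)|^2}\Big]dr,\qquad 0\le\tau<\tau_f.
\]
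By \eqref{frame}, $|\dot p_k|\le N/2$ and $\langle\one,\dot p\rangle=0$. By $Y\one=0$, \eqref{Y} and \eqref{sphere}, $Y\dot p=\kappa q(y)/|y|^2=\kappa\dot y$. Consequently,
\[
\langle\one,p\rangle=-\frac1{2\rho},\qquad Yp=\kappa y\qquad\text{on }[0,\tau_f).
\]
It follows that $1+\rho\langle\one,p\rangle=\frac12$ and
\begin{equation}\label{forms}
\langle b_k,p\rangle=\kappa\langle v_k,y\rangle,\qquad 1+\langle\beta,p\rangle=\kappa\langle h_0,y\rangle=\kappa|y|^2.
\end{equation}
Since $v_k=-h_k$ for $k\le d$, assertion (i) follows from \eqref{norm}, \eqref{sphere} and \eqref{forms}.

If $\tau_f<\infty$, the Lipschitz function $p$ has a limit at $\tau_f$, and we extend it by this constant. As $\tau\uparrow\tau_f$, we have $|z(\tau)|\to\infty$ and hence $y(\tau)\to0$. Thus \eqref{forms} gives (ii). Finally, all choices here and in Lemma \ref{lem:sphere} can be made over $\mathbb Q$ if $f$ has rational coefficients.
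\end{proof}

\section{Closed-loop realization of polynomial systems}\label{sec:real}

We now identify \eqref{canonical} with a system of CDREs. The cost functional will always be
\begin{equation}\label{simplecost}
J(t,x,i;u(\cdot))=\E\Big[\int_t^T\big(X(s)^2+u(s)^2\big)ds+G_{\alpha(T)}X(T)^2\Big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be a polynomial vector field on $\R^d$. There exist data satisfying (A), with $L>d$, $m=1$, $C_i=D_i=0$ and cost \eqref{simplecost}, a constant $\kappa>0$, and a bounded rational map $G:\R^d\to\R^L$, such that the following holds for every $z^0\in\R^d$. If $z(\cdot)$ solves \eqref{ODE} and the terminal weight is $G(z^0)$, then:
\begin{description}
\item[(i)] $T^*=\tau_f(z^0)$. Thus the cost is uniformly convex on $[0,T]$ if and only if $z(\cdot)$ exists on $[0,T]$.
\item[(ii)] For $0\le\tau<T^*$,
\[
\Theta_k(\tau)=z_k(\tau)\quad(1\le k\le d),\qquad \cN_i(P(\tau))\le\frac{\kappa}{1+|z(\tau)|^2}\quad(i\in\mathcal S).
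\]
\item[(iii)] For every $T>0$, including $T\geq T^*$, the cost is convex and $V$ is finite.
\end{description}
If $f$ has rational coefficients, the data and the coefficients of $G$ can be taken rational.
\end{theorem}
\begin{proof}
Take the objects of Lemma \ref{lem:square}. Let $\mathcal S=\{1,\dots,N\}\times(\mathbb Z/3\mathbb Z)$, numbered so that $(k,0)$ is regime $k$. From a regime $i=(k,c)$ we allow the following transitions, for $1\le l\le N$:
\[
\begin{array}{llll}
j=(l,c+1):\quad&\pi_{ij}=\beta_l,&E_{ij}=b_{kl}/\beta_l-1,\quad&F_{ij}=1;\\[1mm]
j=(l,c+2):&\pi_{ij}=\rho-b_{kl}^2/\beta_l,\quad&E_{ij}=0,&F_{ij}=0.
\end{array}
\]
All other transitions have rate zero and $E_{ij}=F_{ij}=0$. The listed rates are positive by \eqref{positive}, so the chain is irreducible. Put
\[
A_i=\frac12\sum_{j\neq i}\pi_{ij}(1+2E_{ij}),\qquad B_i=\sum_{j\neq i}\pi_{ij}F_{ij},\qquad G_{(k,c)}(z^0)=g_k(z^0),
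\]
and $C_i=D_i=S_i=0$, $Q_i=R_i=1$. With this choice, the terms containing $P_i$ in \eqref{MLN} cancel. If $P_{(l,c)}=p_l$ for all $l$ and $c$, then for $i=(k,c)$,
\begin{equation}\label{identified}
\begin{gathered}
\cM_i(P)=1+\sum_{l=1}^N\Big[\frac{b_{kl}^2}{\beta_l}+\rho-\frac{b_{kl}^2}{\beta_l}\Big]p_l=1+\rho\langle\one,p\rangle,\\
\cL_i(P)=\langle b_k,p\rangle,\qquad \cN_i(P)=1+\langle\beta,p\rangle.
\end{gathered}
\end{equation}

Let $p(\cdot)$ be given by Lemma \ref{lem:square}, and set $P_{(l,c)}(\tau)=p_l(\tau)$ for all $\tau\geq0$. By \eqref{identified} and part (i) of that lemma, $P(\cdot)$ lies in $\cO$ and solves \eqref{CDRE} on $[0,\tau_f)$. Hence $T^*\geq\tau_f$. If $\tau_f<\infty$, then $\cN_i(P(\tau))\to0$ as $\tau\uparrow\tau_f$, and so $T^*=\tau_f$. Together with Theorem \ref{thm:WLXZ}, this proves (i). Assertion (ii) follows from Lemma \ref{lem:square}(i), \eqref{identified} and $\delta\geq2$.

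For (iii), apply \eqref{Ito} to the Lipschitz function $\varphi(s)=P(T-s)$. When $T-s<\tau_f$, the integrand equals $\cN_\alpha(\varphi)\,[u-\Theta_\alpha(T-s)X]^2$. When $T-s>\tau_f$, it equals $X^2/2$ by Lemma \ref{lem:square}(ii). Therefore $J(t,x,i;u(\cdot))\geq P_i(T-t)x^2$ for every $u(\cdot)$, which gives both claims.
\end{proof}

Combining this theorem with Proposition \ref{prop:converse}, we obtain a complete description of the gains.

\begin{corollary}\label{cor:char}
Let $0<\tau^*\le\infty$ and $\theta:[0,\tau^*)\to\R$. The following are equivalent:
\begin{description}
\item[(i)] $\theta$ is the optimal gain in one regime of a Problem (M-SLQ) satisfying (A), with $m=1$ and critical horizon $\tau^*$.
\item[(ii)] $\theta$ is a component of the solution of a polynomial system with lifetime $\tau^*$.
\end{description}
\end{corollary}

For example, there is one system in which every forward trajectory of the Lorenz equations occurs as $(\Theta_1,\Theta_2,\Theta_3)$, for a suitable terminal weight. A suitable choice of $f$ gives much more.

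\begin{corollary}\label{cor:universal}
There are fixed data, with $m=1$ and cost \eqref{simplecost}, having the following property. For all continuous functions $\theta:[0,\infty)\to\R$ and $\varepsilon:[0,\infty)\to(0,\infty)$, there is $G\in\R^L$ such that the cost is uniformly convex on every horizon and
\[
|\Theta_1(\tau)-\theta(\tau)|\le\varepsilon(\tau),\qquad\forall\tau\geq0.
\]
\end{corollary}
\begin{proof}
Bournez and Pouly \cite{BP} constructed a polynomial vector field $f$ such that, for all continuous $\theta$ and $\varepsilon>0$ on $\R$, some solution of $\dot z=f(z)$ exists on $\R$ and satisfies $|z_1-\theta|\le\varepsilon$. Extend $\theta$ and $\varepsilon$ evenly, and apply Theorem \ref{thm:main} to this $f$.
\end{proof}

The next result shows the role of the control in the jump term.

\begin{proposition}\label{prop:F0}
Let $m=1$, $F_{ij}=0$ for all $i,j$, and $0<T^*<\infty$. Then each $\Theta_i(\tau)$ has a limit in $[-\infty,\infty]$ as $\tau\uparrow T^*$.
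\end{proposition}
\begin{proof}
By Theorem \ref{thm:WLXZ} and comparison with $u=0$, all $P_j$ are bounded above on $[0,T^*)$. Hence $\dot P_i\le\cM_i(P)\le aP_i+c$ for some constants $a,c$. Thus $e^{-a\tau}P_i(\tau)-c'\tau$ is nonincreasing for some $c'$, and $P_i$ has a limit in $[-\infty,\infty)$. Now $\cL_i$ and $\cN_i$ are affine functions of $P_i$ alone. Their quotient is continuous and monotone on the interval where $\cN_i>0$, and the claim follows.
\end{proof}

\begin{remark}\rm
The function $\sin\frac1{1-\tau}$ is the first component of a solution of $\dot z=(z_2z_3^2,-z_1z_3^2,z_3^2)$ with lifetime $1$. By Corollary \ref{cor:char}, it is an optimal gain. By Proposition \ref{prop:F0}, it is not the gain of any problem satisfying (A) with $m=1$ and uncontrolled jumps.
\end{remark}

\section{The number of regimes needed for chaos}\label{sec:chaos}

The exact realization above uses many regimes and finely tuned data. Neither is needed for chaotic behavior. We call the CDREs \emph{chaotic} if their flow has a compact invariant set $\mathcal K\subset\cO$ of positive topological entropy. For $G\in\mathcal K$, the cost is uniformly convex on every horizon, and the vector of values $(V(0,1,i))_{i\in\mathcal S}=P(T)$ moves in $\mathcal K$ as $T$ grows.

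We use four known results.
\begin{description}
\item[(a)] (Hirsch \cite{Hirsch}.) Let a $C^1$ vector field on an open convex subset of $\R^L$ have nonnegative off-diagonal partial derivatives. Its flow on a compact $\omega$-limit set is topologically equivalent to the flow of a Lipschitz vector field on a compact invariant subset of $\R^{L-1}$.
\item[(b)] (Walawska and Wilczak \cite{WW}, by a computer-assisted proof.) The R\"ossler field
\[
f_{\rm R}(y)=\big(-y_2-y_3,\ \ y_1+0.2\,y_2,\ \ 0.2-5.7\,y_3+y_1y_3\big)
\]
has a horseshoe. That is, a Poincar\'e map has a compact uniformly hyperbolic invariant set on which it is conjugate to a subshift of positive entropy.
\item[(c)] (See \cite[Chapter 18]{KH}.) Such a set persists, with conjugate dynamics, under perturbations that are small in $C^1$ on a neighborhood of its orbits.
\item[(d)] (Fenichel \cite{Fen}.) Consider $\varepsilon\dot\sigma=4\sigma+\varepsilon\Gamma_0(\xi,\sigma,\varepsilon)$, $\dot\xi=\Gamma(\xi,\sigma,\varepsilon)$, with smooth $\Gamma_0,\Gamma$. Over any closed ball in $\xi$, and for small $\varepsilon>0$, there is a locally invariant graph $\sigma=\varsigma(\xi,\varepsilon)$, where $\varsigma$ is $C^2$ and $\varsigma(\cdot,0)=0$.
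\end{description}

\begin{theorem}\label{thm:chaos}
Let (A) hold.
\begin{description}
\item[(i)] If $L\le3$, the CDREs \eqref{CDRE} are not chaotic, for any $m$ and any data.
\item[(ii)] If $L=4$ and $m=1$, they are chaotic for a nonempty open set of data with positive definite running costs $\ell_i$.
\end{description}
\end{theorem}
\begin{proof}
(i) The right-hand side of the $i$th equation of \eqref{CDRE} is
\[
\min_{\theta\in\R^m}\big[\cM_i(P)+2\cL_i(P)\theta+\theta^\top\cN_i(P)\theta\big].
\]
For $j\neq i$, its derivative in $P_j$ is $\pi_{ij}(1+E_{ij}+F_{ij}\Theta_i)^2\geq0$. Hence (a) applies on $\cO$. Let $\mathcal K\subset\cO$ be compact and invariant. A recurrent point of $\mathcal K$ belongs to its own $\omega$-limit set, so it corresponds to a recurrent point of a flow in dimension at most two. By the Poincar\'e--Bendixson theory, it is stationary or periodic. By the Poincar\'e recurrence theorem, every ergodic measure on $\mathcal K$ is therefore carried by an equilibrium or a periodic orbit. The variational principle shows that the entropy of $\mathcal K$ is zero.

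(ii) We use the linear coordinates $y_k=P_k-P_4$, $k=1,2,3$, and $\sigma=\langle\one,P\rangle$. Define $a_i,b_i\in\R^4$ by
\[
\langle a_1,P\rangle=-y_2-y_3,\quad \langle a_2,P\rangle=y_1+0.2\,y_2,\quad \langle a_3,P\rangle=-5.7\,y_3,\quad a_4=0,
\]
\[
\langle b_3,P\rangle=\tfrac12(y_1-y_3),\qquad \langle b_i,P\rangle=\tfrac12(y_1+y_3)\quad(i=1,2,4).
\]
All these vectors are orthogonal to $\one$. For small $\varepsilon>0$ and $j\neq i$, take
\begin{equation}\label{four}
\pi_{ij}=\frac1\varepsilon+a_{ij},\qquad F_{ij}=\frac{b_{ij}}{\pi_{ij}},\qquad A_i=\frac2\varepsilon,\qquad Q=(1,\,1,\,1.2,\,1),\qquad R_i=1,
\end{equation}
and $B_i=C_i=D_i=E_{ij}=S_i=0$. Substitution into \eqref{MLN} gives
\[
\cM_i=\frac\sigma\varepsilon+Q_i+\langle a_i,P\rangle,\qquad \cL_i=\langle b_i,P\rangle,\qquad \cN_i=1+\varepsilon\sum_{j\neq i}\frac{b_{ij}^2P_j}{1+\varepsilon a_{ij}}.
\]
Now add $\varepsilon^2\eta$ to the vector of all data, including the off-diagonal rates, where $|\eta|<1$. Since $\varepsilon\pi_{ij}$ is smooth at $\varepsilon=0$, each of $\cM_i,\cL_i,\cN_i$ changes by $\varepsilon$ times a smooth function of $(P,\eta,\varepsilon)$. Using $\langle b_4,P\rangle^2-\langle b_3,P\rangle^2=y_1y_3$, we can write \eqref{CDRE} as
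\[
\varepsilon\dot\sigma=4\sigma+\varepsilon\Gamma_0(y,\eta,\sigma,\varepsilon),\qquad \dot y=f_{\rm R}(y)+\varepsilon\Gamma_1(y,\eta,\sigma,\varepsilon),\qquad\dot\eta=0.
\]
Here $\Gamma_0$ and $\Gamma_1$ are smooth on any bounded set of $(y,\eta,\sigma)$, provided that $|\varepsilon|$ is small.

Apply (d) with $\xi=(y,\eta)$. Choose the ball so that its interior contains all points with $|\eta|\le1$ and $y$ on an orbit of the horseshoe in (b). On the invariant graph, the vector field for $y$ converges to $f_{\rm R}$ in $C^1$ as $\varepsilon\downarrow0$, uniformly in $\eta$. Fix a sufficiently small $\varepsilon$. By (c), this field has a horseshoe for every $|\eta|<1$. The orbits of the horseshoe lift to a compact invariant set of \eqref{CDRE}. This set has positive entropy because the return times are bounded, and it lies in $\cO$ because $\cN_i=1+O(\varepsilon)$ on it. As $\eta$ varies, the data fill an open ball, in which the rates are positive and the $\ell_i$ are positive definite.
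\end{proof}

\begin{remark}\rm
For the data \eqref{four}, the state equation is
\[
dX(s)=\frac2\varepsilon X(s)\,ds+\sum_{j=1}^4F_{\alpha(s-)j}u(s)\,d\widetilde N_j(s),\qquad |F_{ij}|<1.
\]
This is the wealth equation of \cite[Section 6]{WLXZ} for one stock whose discounted price is a pure jump martingale. The cost, however, is not the mean-variance cost.
\end{remark}

\section{Application to the verification of uniform convexity}\label{sec:undec}

By Theorem \ref{thm:main}, verifying \eqref{UC} is at least as hard as verifying that a polynomial system survives until time $T$. Fix a recursively enumerable set $\mathcal A\subset\mathbb N$ that is not recursive, for example the halting set. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Davis}, there is a polynomial $\Delta$ with integer coefficients such that
\[
\nu\in\mathcal A\quad\Longleftrightarrow\quad\Delta(\nu,x)=0\ \text{ for some }x\in\mathbb Z^r.
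\]
The next lemma builds a polynomial system that searches for a zero at increasing speed, and blows up unless it finds one. The sine penalty is due to Richardson \cite{Rich}. We approximate the number $\pi$ in order to keep the data rational; see Laczkovich \cite{Lacz} for another way to remove it.

\begin{lemma}\label{lem:search}
There are a polynomial vector field $f$ with integer coefficients and a computable sequence of rational initial values $z^\nu$ such that:
\begin{description}
\item[(i)] If $\nu\notin\mathcal A$, then $\tau_f(z^\nu)\le1$.
\item[(ii)] If $\nu\in\mathcal A$, then $\tau_f(z^\nu)=\infty$, and $\Delta(\nu,\cdot)$ has an integer zero $x$ with $\max_j|x_j|\le z_1(1)+2$.
\end{description}
\end{lemma}
\begin{proof}
\textbf{A test function.} Let $U(\nu,x)=c\,(1+\nu^2+|x|^2)^{\deg\Delta}$. By the mean value theorem, we can choose the positive integer $c$ so that
\[
|\Delta(\nu,x)-\Delta(\nu,x')|^2\le U(\nu,x)|x-x'|^2\qquad\text{whenever }\max_j|x_j-x_j'|\le\tfrac12.
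\]
For $s\geq0$, put $\epsilon(s)=(1+s)^{-1}$ and $\varpi(s)=2\arctan s$. Then
\[
0\le\pi-\varpi(s)=\int_s^\infty\frac{2\,dv}{1+v^2}\le\int_s^\infty\frac{4\,dv}{(1+v)^2}=4\epsilon(s).
\]
For $x\in\R^r$, define
\[
H(s,x)=2\Delta(\nu,x)^2+U(\nu,x)\sum_{j=1}^r\big[\sin^2(\varpi(s)x_j)+16\epsilon(s)^2x_j^2\big].
\]
Let $x'$ be an integer point nearest to $x$. Since
\[
2|x_j-x_j'|^2\le\tfrac12\sin^2(\pi x_j)\le\sin^2(\varpi x_j)+16\epsilon^2x_j^2,
\]
we obtain
\begin{equation}\label{round}
\Delta(\nu,x')^2\le2\Delta(\nu,x)^2+2U(\nu,x)|x-x'|^2\le H(s,x).
\end{equation}

\textbf{The polynomial system.} Put
\[
\xi_j(s)=\frac{\sin(s^j)\cos(s^j)}{\cos^2(s^j)+\epsilon(s)}\quad(1\le j\le r),\qquad \chi(s)=\exp\big\{s\,[2H(s,\xi(s))-1]\big\}.
\]
Let $\zeta(s)$ be the vector with components
\[
s,\ \ \nu,\ \ \epsilon,\ \ \frac1{1+s^2},\ \ \varpi,\ \ \sin(s^j),\ \ \cos(s^j),\ \ \frac1{\cos^2(s^j)+\epsilon},\ \ \sin(\varpi\xi_j),\ \ \cos(\varpi\xi_j),\ \ \chi,
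\]
where $1\le j\le r$. Both $\xi_j$ and $H(s,\xi)$ are integer polynomials in these components. Differentiating in the listed order, we find $d\zeta/ds=\phi(\zeta)$ for one integer polynomial field $\phi$, the same for all $\nu$. The entries of $z^\nu:=\zeta(0)$ belong to $\{0,\frac12,1,\nu\}$.

Let $f$ be the product of $\phi$ and the last coordinate, and set $\tau(s)=\int_0^s\chi(v)^{-1}dv$. Then $z(\tau(s))=\zeta(s)$ solves $\dot z=f(z)$. Since $z_1(\tau(s))=s$ is unbounded,
\[
\tau_f(z^\nu)=\int_0^\infty\chi(s)^{-1}ds.
\]

\textbf{The lifetime.} If $\nu\notin\mathcal A$, then $H\geq1$ by \eqref{round}. Hence $\chi(s)\geq e^s$, which proves (i).

Suppose that $\Delta(\nu,x^*)=0$ with $x^*\in\mathbb Z^r$. Then $H(s,x)\to0$ as $(s,x)\to(\infty,x^*)$. Moreover, $\xi_j(s)-\tan(s^j)\to0$ as $s\to\infty$ within any set on which $\cos(s^j)$ is bounded away from zero. Thus the point $(\arctan x_j^*)_{j\le r}$ has a neighborhood $\mathcal V$ in $(\R/\pi\mathbb Z)^r$ such that $H(s,\xi(s))\le\frac12$ for all large $s$ with $(s,s^2,\dots,s^r)\in\mathcal V$.

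The curve $(s,s^2,\dots,s^r)$ is equidistributed in this torus, by Weyl's criterion. Indeed, for a nonconstant real polynomial $\psi$, integration by parts shows that $\int_0^Se^{\mathrm i\psi(s)}ds$ is bounded in $S$. Therefore $\chi\le1$ on a set of infinite measure, and $\tau_f(z^\nu)=\infty$.

Finally, $s_1=z_1(1)$ satisfies $\int_0^{s_1}\chi^{-1}ds=1>\int_0^{s_1}e^{-s}ds$. Hence $H(s,\xi(s))<1$ for some $s\le s_1$. By \eqref{round}, an integer point nearest to $\xi(s)$ is a zero of $\Delta(\nu,\cdot)$. Since $|\xi_j(s)|\le1+s$, this proves (ii).
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:undec}
There are fixed rational data satisfying (A), with $m=1$ and cost \eqref{simplecost}, and a bounded computable sequence $G^\nu\in\mathbb Q^L$, such that the following holds for $T=1$.
\begin{description}
\item[(i)] For every terminal weight $G^\nu$, the cost is convex and the value is finite.
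\item[(ii)] The cost with terminal weight $G^\nu$ is uniformly convex if and only if $\nu\in\mathcal A$. Hence no algorithm decides \eqref{UC}, or the existence of a strongly regular solution of the CDREs, from $G\in\mathbb Q^L$.
\item[(iii)] Let $\Phi:\mathbb N\to\{1,2,\dots\}$ be computable. Then $\Theta_1(1)>\Phi(\nu)$ for some $\nu\in\mathcal A$. Likewise, \eqref{UC} fails with $\mu=1/\Phi(\nu)$ for some $\nu\in\mathcal A$.
\end{description}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} to the field $f$ of Lemma \ref{lem:search}, and put $G^\nu=G(z^\nu)$. Assertions (i) and (ii) follow at once.

Suppose that $\Theta_1(1)=z_1(1)\le\Phi(\nu)$ for all $\nu\in\mathcal A$. By Lemma \ref{lem:search}(ii), we could then decide whether $\nu\in\mathcal A$ by testing the integer points with $\max_j|x_j|\le\Phi(\nu)+2$. This is impossible. Next, if \eqref{UC} holds with a constant $\mu$, then Theorems \ref{thm:WLXZ} and \ref{thm:main}(ii) give
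\[
\mu\le\cN_1(P(1))\le\frac{\kappa}{1+\Theta_1(1)^2}.
\]
A computable positive lower bound for $\mu$ would thus give a computable upper bound for $\Theta_1(1)$, which we have just excluded.
\end{proof}

\begin{remark}\rm
Condition \eqref{UC} can always be confirmed when it is true. Indeed, for rational data and $G$, the system in Proposition \ref{prop:converse} is rational, and its lifetime can be approximated effectively from below (Gra\c{c}a et al.~\cite{GZB}). Taking $\mathcal A$ to be the halting set, we conclude that deciding \eqref{UC} for rational input is equivalent to the halting problem.
\end{remark}

In Theorem \ref{thm:undec}, the running cost is positive definite and only $G$ has negative entries. Our last result shows that some negative weight is necessary. Its proof uses a subsolution, as in \cite{ACMZ,Du}.

\begin{proposition}\label{prop:nonneg}
Let (A) hold, and suppose that $\ell_i\geq0$ and $G_i\geq0$ for all $i$. For every $T>0$, the cost is uniformly convex if and only if $\cN_i(G)>0$ for all $i\in\mathcal S$.
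\end{proposition}
\begin{proof}
\textbf{Necessity.} By Theorem \ref{thm:WLXZ}, $T^*>0$, and hence $G\in\cO$.

\textbf{Sufficiency.} The quadratic form
\[
\Psi_i(x,u)=\ell_i(x,u)+G_i(C_ix+D_iu)^2+\sum_{j\neq i}\pi_{ij}G_j\big[(1+E_{ij})x+F_{ij}u\big]^2
\]
is nonnegative, and $\Psi_i(0,u)=u^\top\cN_i(G)u$. Completing the square, we find $c>0$ and $\theta_i\in\R^m$ with $\Psi_i(x,u)\geq2c|u-\theta_ix|^2$ for all $i$. Apply \eqref{Ito} with $\varphi(s)=e^{-\lambda(T-s)}G$ and $\lambda\geq0$. Since $\ell_i\geq0$, the integrand in regime $i$ is at least
\[
e^{-\lambda(T-s)}\big\{\Psi_i(X,u)+G_iX[\lambda X+\omega_i(X,u)]\big\},
\]
where the linear form $\omega_i$ does not depend on $\lambda$. For large $\lambda$, Young's inequality gives
\[
c|u-\theta_ix|^2+G_ix[\lambda x+\omega_i(x,u)]\geq0,\qquad\forall(x,u),\quad\forall i\in\mathcal S.
\]
Consequently, $J(0,0,i;u(\cdot))\geq ce^{-\lambda T}\,\E\int_0^T|u-\theta_\alpha X|^2ds$. By \cite[Lemma 3.2]{WLXZ}, when $X(0)=0$ this expectation is at least a fixed positive multiple of $\E\int_0^T|u|^2ds$. This proves \eqref{UC}.
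\end{proof}

\begin{remark}\rm
The mean-variance problem of \cite[Section 6]{WLXZ} has $\ell_i=0$ and $G=\one$. For constant market coefficients, $\cN_i(\one)>0$ is the nondegeneracy condition assumed there. Thus that condition is necessary as well as sufficient for uniform convexity, and the obstruction of Theorem \ref{thm:undec} does not arise in this application.
\end{remark}

\end{document}
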